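# Maximum entropy GFlowNets on graphs: polynomial time costs Θ(log log m) nats per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the Generative Flow Networks (GFNs) that sample a given distribution, exactly one has maximum entropy. It is determined by the number of trajectories leading to each state. For the environment that builds connected graphs edge by edge, the standard one in molecule design, it has been unclear how close an efficient method can come to this GFN. This paper answers the question up to a constant factor. We construct a Markovian, target-independent backward policy that runs in polynomial time and is within $O(\log\log m)$ nats per step of maximum entropy on every graph with $m$ edges. We prove that no polynomial-time method, learned or not, achieves $o(\log\log m)$ unless NP has randomized quasi-polynomial-time algorithms. The same threshold holds for counting: the number of trajectories can be approximated within $(\log m)^{O(m)}$ and, under the same assumption, not within $(\log m)^{o(m)}$. In contrast, the uniform backward policy can lose $\Theta(\log m)$ nats per step.

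## 1 INTRODUCTION

Generative Flow Networks (GFNs; Bengio et al., 2021) sample a discrete object by assembling it one action at a time. An object can usually be assembled in many orders, and the backward policy decides how these orders are weighted. Zhang et al. (2022) showed that the uniform backward policy maximizes entropy in a restricted class of environments. Mohammadpour et al. (2024) found the maximum entropy backward policy in general. It is $n(s)/n(s')$, where $n(s)$ is the number of trajectories that lead to $s$. The same count turns soft Q-learning into a correct sampler.

Their result reduces maximum entropy to knowing $n$. They calculate $n$ for trees. For general connected graphs, where their experiments show the largest gains, they leave the calculation open. They propose learning $n$ instead, and argue that this is no harder than learning the GFN.

In this environment, $n$ is twice the number of *shellings* of a graph (Gao and Peng, 2021). Agrawal et al. (2026) gave an exponential-time formula for the more general count of successive vertex orderings, and Arenas et al. (2026) proved that counting shellings exactly is #P-complete. Exact hardness does not tell us how much entropy is within reach, because a learned policy is never exact. To our knowledge, no polynomial-time method was known to improve on the trivial loss of $O(\log m)$ nats per step.

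We determine the attainable loss. The key observation is geometric. Up to a factor $(\log m)^{O(m)}$, the number of ways to build a graph depends only on the lengths of its long geodesics, which a greedy procedure finds. The remaining factor can encode hard Steiner tree problems at many scales at once.

Our contributions are the following.

1. We give a polynomial-time Markovian backward policy that loses at most $5\log\log m+O(1)$ nats per step on every connected graph (Theorem 1).
2. We give a product formula, computable by breadth-first searches, that estimates $n$ within a factor $(\log m)^{O(m)}$ (Theorem 2).
3. We prove that both results are optimal up to the constant under a standard complexity assumption, even for graphs of maximum degree four (Theorem 3). In the computational sense, learning $n$ can therefore be much harder than learning a GFN.
4. We determine the worst-case loss of the uniform backward policy, with and without cycles (Theorem 4).

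*Table 1: Worst-case entropy loss per step. The lower bound in the bottom right cell is conditional.*

| | uniform backward | best polynomial-time policy |
|---|---|---|
| trees | $\log\log m\pm O(1)$ | $0$ (Mohammadpour et al., 2024) |
| connected graphs | $\Theta(\log m)$ | $\Theta(\log\log m)$ |

## 2 BACKGROUND AND NOTATION

Logarithms are natural, and the constants in $O(\cdot)$ are absolute. Throughout, $G$ is a connected simple graph with $N$ nodes and $m\ge3$ edges, and $\beta=m-N+1$. We write $d$ for distance in $G$ and set $L=\lceil6\log N\rceil$.

### 2.1 THE GRAPH-BUILDING ENVIRONMENT

The initial state is empty, and the other states are connected graphs. The first action creates a node. Each later action attaches a new node by an edge, adds an edge between existing nodes, or stops. Nodes are distinguishable, as in the trajectory counts of Mohammadpour et al. (2024). Concretely, they carry distinct names from a finite ordered set. Remark 2 adds attributes.

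A trajectory to $G$ is thus a first node together with an ordering of the edges that keeps the graph connected. We write $n(G)$ for the number of such trajectories. A backward step deletes either an edge that lies on a cycle or a leaf with its edge. Constraints inherited by subgraphs, such as valence limits, do not change $n(G)$.

### 2.2 MAXIMUM ENTROPY GFNs

A backward policy $q$ assigns to each state a distribution over its parents. Run from $G$, it gives a distribution $q(\cdot|G)$ over trajectories to $G$. For any target distribution $p$, there is a Markovian forward policy that samples the trajectory $\tau$ to $G$ with probability $p(G)q(\tau|G)$ (Bengio et al., 2023). Its entropy is

$$H(p)+\sum_G p(G)\,H(q(\cdot|G)).$$

The maximum entropy GFN makes every $q(\cdot|G)$ uniform (Mohammadpour et al., 2024). This suggests the following measure.

**Definition 1.** The *deficit* of a distribution $Q$ over trajectories to $G$ is

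$$\delta(Q)=\frac{\log n(G)-H(Q)}{m}.$$

The deficit of a backward policy $q$ at $G$ is $\delta(q(\cdot|G))$.

The entropy of a GFN falls short of the maximum by exactly $\mathbb E_{G\sim p}[m\,\delta]$. This is also its KL divergence to the maximum entropy GFN. Bounding the deficit on all graphs is therefore the same as bounding the loss for all targets. Since $n(G)\le2\,m!$, every deficit is at most $\log m$.

### 2.3 HOOK LENGTHS

In a rooted tree $T$, the *hook* $h(e)$ of an edge is the number of nodes below it. We define the *cost* of $T$ as

$$\Lambda(T)=\sum_{e\in T}\log h(e).$$

The hook length formula (Knuth, 1973, Section 5.1.4) states that a uniformly random ordering of the edges puts every edge before all the edges below it with probability $e^{-\Lambda(T)}$. Summing over the choice of root gives $n$ for trees in polynomial time. We write $\Lambda^*(G)$ for the least cost of a rooted spanning tree of $G$.

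## 3 FROM SPANNING TREES TO NEAR-MAXIMUM ENTROPY GFNs

In this section, we construct the backward policy. Proofs for this and the later sections are given in the appendix.

Each trajectory $\tau$ to $G$ defines a rooted spanning tree $T(\tau)$, made of the first node and the edges that attach new nodes. Spanning trees have been used before to estimate or bound the number of orderings (Shah and Zaman, 2011; Agrawal et al., 2026). The best tree is accurate to a constant per step.

**Proposition 1.** *We have*

$$2^{-m}m!\,e^{-\Lambda^*(G)}\le n(G)\le4^m m!\,e^{-\Lambda^*(G)}. \tag{1}$$

*Moreover, every distribution $Q$ over trajectories to $G$ satisfies*

$$\mathbb E_{\tau\sim Q}[\Lambda(T(\tau))]-\Lambda^*(G)\le m\,\delta(Q)+m\log8. \tag{2}$$

Up to an additive $O(N)$, minimizing $\Lambda$ is a single-sink network design problem with concave costs. Such problems have constant-factor approximations (Gupta et al., 2003; Goel and Post, 2010). These do not help here, since $\Lambda^*$ can be of order $m\log m$ and a constant factor then gives only the trivial deficit. We need an additive guarantee.

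### 3.1 A metric lower bound on the cost

**Definition 2.** For real $a\ge1$, let $\kappa(a)$ be the least number of edges in a subtree of $G$, possibly a single node, that is within distance $a$ of every node. Let

$$I(G)=\int_1^\infty\kappa(a)\,\frac{da}{a}.$$

The function $\kappa$ is nonincreasing. We think of $\kappa(a)$ as the length of $G$ seen at resolution $a$.

**Proposition 2.** $I(G)\le\Lambda^*(G)$.

The next lemma compares greedily chosen paths with $\kappa$. It is a quantitative graph analogue of Gołąb's theorem on the semicontinuity of length (see Falconer, 1985). What matters is that the coefficient of $\kappa(a)$ is exactly one.

**Lemma 1.** *Let $F_0$ be a single node. For $i=1,\dots,k$, let $P_i$ be a shortest path between a node $x_i$ and some node of $F_{i-1}$. Put $F_i=F_{i-1}\cup P_i$ and $\ell_i=d(x_i,F_{i-1})$. Then $\sum_i\ell_i\le N-1$, and for every $a\ge1$,*

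$$\sum_{i=1}^k\ell_i\le\kappa(a)+11\sqrt{akN}.$$

### 3.2 A tree that survives deletions

A Markovian policy cannot remember a spanning tree. It must recompute one after each deletion, and small errors could accumulate over $m$ steps. We therefore need a tree that has low cost and does not change when other edges are deleted. We grow it from random samples of nodes, an idea taken from the sampling algorithms of Gupta et al. (2003).

**Definition 3.** Let $J=\lceil\log_2N\rceil$, and identify the nodes with $1,\dots,N$ in order of name. A *seed* $\omega$ is a sequence of $L(2^J-1)$ nodes, divided into phases $j=0,\dots,J-1$. Phase $j$ consists of $L$ batches of $2^j$ nodes each. We append a phase $J$ with one batch that contains all nodes.

The tree $T_\omega(G)$ starts as the root $1$ and processes the batches in order. At the start of a batch, each node outside the current tree points to its smallest neighbor that is closer to that tree. We follow the pointers from every node of the batch and add all the resulting paths.

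The batches are small enough that their paths rarely duplicate one another's work. They are also few enough that paths cannot form long chains.

**Lemma 2.** *If $e\notin T_\omega(G)$, then $T_\omega(G-e)=T_\omega(G)$.*

**Proposition 3.** *For each $G$, a uniformly random seed satisfies*

$$\Lambda(T_\omega(G))\le I(G)+5N\log L+11N \tag{3}$$

*with probability at least $1/2$.*

### 3.3 The backward policy

**Definition 4.** For each $N\ge3$, draw $N^2$ independent uniform seeds once and for all. The backward policy $\hat q$ acts as follows.

- If the state $G$ has a cycle, find the first seed that minimizes $\Lambda(T_\omega(G))$, and delete a uniformly random edge outside its tree.
- If the state is a tree $T$, delete the leaf $v$ with probability $n(T-v)/n(T)$.

The second case is the policy of Mohammadpour et al. (2024). The seeds depend on neither the graph nor the target, and the probabilities of $\hat q$ can be computed exactly in polynomial time.

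**Theorem 1.** *With probability at least $0.98$ over the seeds, the following holds for all connected graphs $G$ at once. Every trajectory $\tau$ to $G$ satisfies*

$$\hat q(\tau|G)\le\frac{8^m e^{11N}L^{5N}}{n(G)}.$$

*In particular, the deficit of $\hat q$ at $G$ is at most $5\log\log m+O(1)$.*

As with any fixed backward policy, the forward policy can be trained by trajectory balance (Malkin et al., 2022) or by soft Q-learning (Tiapkin et al., 2024; Deleu et al., 2024). No estimate of $n$ has to be learned.

**Remark 1.** If full support is needed, let $\bar m$ be the largest number of edges allowed, and take a uniform backward step with probability $\bar m^{-2}$ at each state. With probability at least $1-1/m$, no such step occurs. By concavity, the entropy is then at least $1-1/m$ times that of $\hat q$, so the deficit grows by less than one.

**Remark 2.** Suppose that attributes of existing nodes and edges are set by separate actions, in any order. A state with graph $G$ and $A$ attributes set has at most $2^{m+1+A}A!\,n(G)$ trajectories. Erasing the attributes first, in uniformly random order, contributes entropy $\log A!$. The additional loss is thus at most $\log2$ per action.

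### 3.4 A formula for $n$

Consider the following variant of farthest-first traversal (Gonzalez, 1985). Start from any node. Repeatedly take a node farthest from the current tree and join it to the tree by a shortest path. Let $\ell_1\ge\ell_2\ge\cdots$ be the lengths of these paths. They can be computed deterministically in time $O(Nm)$.

**Theorem 2.** *Every connected graph satisfies*

$$\log n(G)=\log m!-I(G)+O(m+N\log\log N)$$

*and*

$$n(G)=\beta!\,\prod_i i^{\ell_i}\cdot e^{O(m+N\log\log N)}.$$

The first identity is an approximate hook length formula for all connected graphs. The second estimates $n$, and hence the number of shellings, within a factor $(\log m)^{O(m)}$.

## 4 NO EFFICIENT METHOD DOES BETTER

The $\log\log m$ term might look like an artifact of our analysis. This section shows that it cannot be avoided, even by methods that are non-Markovian and tailored to the terminal graph.

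We say that a randomized algorithm *achieves accuracy* $f(m)$ if it performs one of the following two tasks on all sufficiently large connected graphs $G$ of maximum degree four:

- it outputs a trajectory to $G$ whose distribution has deficit at most $f(m)$; or
- it outputs, with probability at least $2/3$, a number within $m f(m)$ of $\log n(G)$.

**Theorem 3.** *There is a constant $c>0$ with the following property. If a polynomial-time algorithm achieves accuracy $c\log\log m$, then every problem in NP has a bounded-error randomized algorithm that runs in time $r^{O(\log r)}$ on inputs of length $r$. If a polynomial-time algorithm achieves any constant accuracy, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

For a target concentrated on a given graph $G$, an exact GFN is trivial: build $G$ in one fixed order. Under the assumption of Theorem 3, no polynomial-time training procedure returns, for every such target, an efficiently samplable GFN within $c\log\log m$ nats per step of maximum entropy. Learning $n$ and learning a GFN are both soft Bellman problems, but they need not have the same complexity.

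### 4.1 The hard graphs

We start from the classical encoding of vertex cover as a Steiner tree problem (Bern and Plassmann, 1989). Let $Y$ be a 3-regular graph with $\nu$ vertices, and let $\mathrm{vc}(Y)$ be the size of its smallest vertex cover. The gadget $X$ consists of:

- a binary tree $B$ with one leaf $z_v$ for each vertex $v$ of $Y$, obtained by repeatedly splitting the vertices as evenly as possible;
- a root joined to the top of $B$;
- a node $v$ joined to $z_v$, for each vertex $v$ of $Y$;
- a node $z_{uv}$ joined to $u$ and to $v$, for each edge $uv$ of $Y$.

The nodes of $B$ and the nodes $z_{uv}$ are the *terminals*. There are $K=7\nu/2-1$ terminals and $M=6\nu-1$ edges, so $K\le M\le2K$.

Let $G_0$ be a single node. To form $G_{t+1}$, replace each edge of $X$ by a path of $K^t$ edges, and identify each terminal with the root of a new copy of $G_t$. The graph $G_D$ has maximum degree four and $m=DMK^{D-1}$ edges, divided equally among $D$ levels.

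**Proposition 4.** *For $1\le D\le\nu$,*

$$\Lambda^*(G_D)=K^{D-1}\left[M\binom D2\log K+\big(K+\mathrm{vc}(Y)\big)\log D!\right]+O(m).$$

At a typical level, each terminal carries about $D$ times as many nodes as one subdivided edge. An edge used to connect terminals therefore costs about $\log D$ more than an unused one. This magnifies a constant gap for vertex cover into a gap of order $\log D$ per step. Taking $D\approx\log\nu$ makes $\log D$ of order $\log\log m$.

## 5 THE UNIFORM BACKWARD POLICY

We now compare with the usual default, which chooses a parent uniformly at random.

**Theorem 4.** *The deficit of the uniform backward policy is*

1. *at most $\log(1+2\log m)$ on every tree;*
2. *at least $\log\log m-O(1)$ on an infinite family of trees;*
3. *at least $\frac2{21}\log m-O(1)$ on an infinite family of planar graphs of maximum degree three.*

The graphs in the third part are chains of six-membered rings linked at adjacent positions, the carbon skeletons of ortho-phenylenes. The uniform policy opens a constant fraction of the rings at the wrong edge. This lengthens the backbone of the chain, which can only be taken apart from its ends.

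Mohammadpour et al. (2024) observed a larger entropy gap when building graphs than when building trees. Theorem 4 is a worst-case counterpart of that observation.

## 6 CONCLUSION

We showed that, in the connected graph-building environment, polynomial time costs $\Theta(\log\log m)$ nats of entropy per step. The upper bound is unconditional and is attained by a fixed Markovian backward policy. The lower bound rests on a complexity assumption and covers every efficient sampler or estimator. The uniform backward policy can lose exponentially more per step.

Our analysis has limits. The results are asymptotic, and the constants are too large to say anything about small molecules. The policy $\hat q$ uses node names, and we do not know whether a Markovian policy that is invariant under renaming can match it. We make no claim about the cost of learning the forward policy, which depends on the target. High entropy is also only one criterion for a backward policy: Gritsaev et al. (2026) report tasks on which low-entropy orders train faster.

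The best constant in front of $\log\log m$ remains open. So does the attainable deficit on restricted families, such as planar graphs, which our reduction does not cover.

## A PROOFS FOR SECTION 3 (FROM SPANNING TREES TO NEAR-MAXIMUM ENTROPY GFNs)

**Proof of Proposition 1.** Build an optimal rooted tree first, and then add the other $\beta$ edges in any order. By the hook length formula, this gives $(N-1)!\,\beta!\,e^{-\Lambda^*}$ trajectories. The lower bound in (1) follows from

$$2^{-m}m!\le(N-1)!\,\beta!\le m!. \tag{4}$$

If $T(\tau)=T$, then $\tau$ places each edge of $T$ before those below it. Hence at most $m!\,e^{-\Lambda(T)}$ trajectories have tree $T$. There are at most $N2^m\le4^m$ rooted spanning trees, which gives the upper bound. The same two counts give

$$H(Q)=H(T(\tau))+H(\tau\mid T(\tau))\le m\log4+\log m!-\mathbb E[\Lambda(T(\tau))].$$

Subtracting this from the lower bound on $\log n(G)$ proves (2). ∎

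**Proof of Proposition 2.** Fix a rooted spanning tree $T$ and $a\ge1$. Hooks increase toward the root, so the root and the edges with $h(e)>a$ form a subtree. Walk $\lfloor a\rfloor$ steps upward from any node. We reach either the root or a node whose subtree has at least $\lfloor a\rfloor+1>a$ nodes. In both cases we have reached the subtree above. Thus $\kappa(a)\le|\{e:h(e)>a\}|$, and integrating against $da/a$ gives $I(G)\le\Lambda(T)$. ∎

**Proof of Lemma 1.** The first $\ell_i$ nodes of $P_i$, counted from $x_i$, lie outside $F_{i-1}$. This gives $\sum_i\ell_i\le N-1$. For the second bound, we may therefore assume $ak\le N$. We may also assume that $a$ is an integer, since $\kappa(a)=\kappa(\lfloor a\rfloor)$.

Let $R=\lceil\sqrt{aN/k}\rceil$. Let $S$ be a connected set of $\kappa(a)+1$ nodes within distance $a$ of every node. Let $Q_i$ consist of the first $\max(0,\ell_i-2R-2a)$ nodes of $P_i$, and let $U_i$ be the set of nodes within distance $R+a$ of $Q_i$. Every node of $Q_i$ is at distance more than $2R+2a$ from $F_{i-1}$, which contains $Q_1,\dots,Q_{i-1}$. Hence the sets $U_i$ are disjoint.

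Call a connected component of the induced graph $G[S\cap U_i]$ a *piece* if it contains a node within distance $a$ of $Q_i$. Every node of $Q_i$ is within distance $a$ of a piece in $U_i$. We make two observations.

First, a piece $C\subseteq U_i$ is within distance $a$ of at most $|C|+2a$ nodes of $Q_i$. Indeed, any two such nodes are at distance at most $|C|-1+2a$ in $G$, and they lie on the shortest path $P_i$.

Second, a piece $C\subseteq U_i$ with $C\ne S$ has more than $R$ nodes. Since $S$ is connected, $C$ has a neighbor in $S\setminus C$, and this neighbor lies outside $U_i$. So $C$ contains a node at distance $R+a$ from $Q_i$, as well as one at distance at most $a$.

The pieces, taken over all $i$, are disjoint subsets of $S$. By the second observation, there are at most $1+N/R$ of them. By the first,

$$\sum_i\ell_i\le2k(R+a)+\sum_i|Q_i|\le2k(R+a)+|S|+2a\left(1+\frac NR\right).$$

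The right-hand side is at most $\kappa(a)+7ak+4\sqrt{akN}$. Finally, $ak\le\sqrt{akN}$. ∎

**Proof of Lemma 2.** We use induction over the batches. Suppose that the trees for $G$ and $G-e$ agree at the start of a batch. The paths added for $G$ avoid $e$, so each node on them keeps its distance to the current tree when $e$ is deleted. Other distances can only increase. For a node on these paths, the set of closer neighbors can thus only shrink, and it still contains the old pointer. The pointer is unchanged, and the same paths are added. ∎

**Proof of Proposition 3.** Let $T_b$ be the tree after $b$ batches, and let $T=T_\omega(G)$. If the $i$-th node $x_i$ of the seed lies in batch $b$, let $P_i$ be its pointer path, which has length $d_i=d(x_i,T_{b-1})$. Define $F_i$ and $\ell_i\le d_i$ as in Lemma 1, with $F_0$ the root.

*Step 1: batching wastes little length.* Let $W=\sum_i(d_i-\ell_i)$, and let

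$$\bar d_b=\mathbb E\Big[\frac1N\sum_xd(x,T_b)\Big].$$

This sequence is nonincreasing. A node $x_i$ in batch $b$ is uniform and independent of the earlier nodes, and $T_{b-1}\subseteq F_{i-1}\subseteq T_b$. Hence $\mathbb E d_i=\bar d_{b-1}$ and $\mathbb E\ell_i\ge\bar d_b$.

Phase $0$ contributes nothing to $W$, since its batches have one node each. The expected contribution of a phase $1\le j<J$ is at most

$$\sum_{b=jL+1}^{(j+1)L}2^j(\bar d_{b-1}-\bar d_b)\le2^j\bar d_{jL}\le\frac2L\sum_{i\text{ in phase }j-1}\mathbb E\ell_i.$$

The last step holds because phase $j-1$ has $L2^{j-1}$ nodes, each with $\mathbb E\ell_i\ge\bar d_{jL}$. Since $\sum_i\ell_i\le N$, we get $\mathbb EW\le2N/L$. By Markov's inequality, $W\le8N/L$ with probability at least $3/4$.

*Step 2: the tree soon comes close to every node.* Before phase $j\ge1$, we have sampled $L(2^j-1)\ge3\cdot2^j\log N$ nodes. Because $G$ is connected, every ball of radius $N2^{-j}$ contains at least $N2^{-j}$ nodes. All the samples miss a given ball with probability at most $N^{-3}$. So, with probability at least $1-J/N^2\ge3/4$, every node is within distance $N2^{-j}$ of the tree at the start of phase $j$, for all $0\le j\le J$.

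The events of Steps 1 and 2 hold together with probability at least $1/2$. We assume both from now on.

*Step 3: from hooks to heights.* For a non-root node $v$, let $h(v)$ be the hook of the edge above it. Let $\eta(v)$ be the largest number of nodes on a downward path from $v$ in $T$. Nodes with the same value of $\eta$ have disjoint subtrees, so their hooks sum to at most $N-1$. Thus

$$\sum_v\frac{h(v)}{\eta(v)}\le(N-1)(1+\log N)\le(N-1)L.$$

Jensen's inequality gives

$$\Lambda(T)\le\sum_v\log\eta(v)+N\log L. \tag{5}$$

*Step 4: bounding the heights.* A downward path meets the batches in chronological order. The nodes it takes from batch $b$ have distinct positive distances to $T_{b-1}$. By Step 2, there are at most $N2^{-j}$ of them if the batch is in phase $j$. A node $v$ added in phase $j$ therefore has

$$\eta(v)\le\sum_{j'\ge j}LN2^{-j'}\le2L\cdot2^{J-j}.$$

Let $g_j$ be the number of non-root nodes in the tree at the end of phase $j$. Summing over $v$ gives

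$$\sum_v\log\eta(v)\le N\log(2L)+\log2\sum_{j=0}^{J-1}g_j. \tag{6}$$

*Step 5: comparison with $I(G)$.* Put $a_j=N2^{-j}L^{-3}$. Phases $0,\dots,j$ contain at most $2^{j+1}L$ nodes of the seed, and $g_j$ is at most the sum of their $d_i$. When $a_j\ge2$, Lemma 1 gives

$$g_j\le W+\kappa(a_j)+\frac{11\sqrt2\,N}{L}\le\kappa(a_j)+\frac{24N}L.$$

We have $\kappa(a_j)\log2\le\int_{a_j/2}^{a_j}\kappa(a)\,da/a$, and these intervals do not overlap. Also $J\log2\le L/3$. So the indices with $a_j\ge2$ contribute at most $I(G)+8N$ to the last term of (6).

The other indices satisfy $N/(2L^3)<2^j<N$. There are at most $\log_2(4L^3)$ of them, so they contribute at most $N\log(4L^3)$. Combining these bounds with (5) and (6),

$$\Lambda(T)\le I(G)+5N\log L+(8+\log8)N,$$

which implies (3). ∎

**Proof of Theorem 1.** Let $\hat\Lambda(G)$ be the least value of $\Lambda(T_\omega(G))$ over the $N^2$ seeds. By Proposition 3, all the seeds violate (3) on a given graph with probability at most $2^{-N^2}$. There are at most $2^{\binom N2}$ graphs on $\{1,\dots,N\}$, and $\sum_{N\ge3}2^{\binom N2-N^2}<0.02$. By Proposition 2, with probability at least $0.98$, every connected graph satisfies

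$$\hat\Lambda(G)\le\Lambda^*(G)+5N\log L+11N. \tag{7}$$

Consider a trajectory $\tau$ with $\hat q(\tau|G)>0$. Its first $\beta$ backward steps choose uniformly among $\beta,\beta-1,\dots,1$ edges. They keep the node set fixed and end at a spanning tree $T'$. By Lemma 2, the seed that is best before one of these steps gives the same tree after it. So $\hat\Lambda$ never increases. Every seed returns $T'$ on input $T'$, and hence $\Lambda(T')\le\hat\Lambda(G)$ when $T'$ is rooted at node $1$.

The probabilities of the remaining steps telescope to $1/n(T')$, and $n(T')\ge(N-1)!\,e^{-\Lambda(T')}$. By (4) and (1),

$$\hat q(\tau|G)=\frac1{\beta!\,n(T')}\le\frac{2^me^{\hat\Lambda(G)}}{m!}\le\frac{8^me^{\hat\Lambda(G)-\Lambda^*(G)}}{n(G)}.$$

Now apply (7). The bound on the deficit follows from $H(Q)\ge-\log\max_\tau Q(\tau)$ and $N\le m+1$. ∎

**Proof of Theorem 2.** Propositions 2 and 3 give $0\le\Lambda^*(G)-I(G)\le5N\log L+11N$. Together with (1), this proves the first identity.

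For the second, set $\ell_i=0$ once the tree spans $G$, so that $\sum_i\ell_i=N-1$. Define

$$\Phi=\sum_i\ell_i\log\frac Ni=\int_1^N\Big(\sum_{i\le N/a}\ell_i\Big)\frac{da}a.$$

Let $k=\lfloor N/a\rfloor$. After $k$ paths, every node is within distance $\ell_{k+1}\le N/(k+1)<a$ of the tree. So the inner sum is at least $\kappa(a)$. Since $\kappa(a)=0$ for $a\ge N$, we get $\Phi\ge I(G)$.

Conversely, for $a\ge L^2$, Lemma 1 applied at $a/L^2$ bounds the inner sum by $\kappa(a/L^2)+11N/L$. For $a<L^2$, the sum is at most $N$. Hence $\Phi\le I(G)+2N\log L+2N$.

Finally, (4) gives $\log m!=\log\beta!+(N-1)\log N+O(m)$, and $(N-1)\log N-\Phi=\sum_i\ell_i\log i$. Substituting into the first identity completes the proof. ∎

## B PROOFS FOR SECTION 4 (NO EFFICIENT METHOD DOES BETTER)

We first record a bound for paths. A path $P$ with $\lambda$ edges in a rooted tree splits into two downward paths, of lengths $\lambda_1+\lambda_2=\lambda$. Therefore

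$$\prod_{e\in P}h(e)\ge\lambda_1!\,\lambda_2!\ge2^{-\lambda}\lambda!. \tag{8}$$

**Proof of Proposition 4.** Let $w_t$ be the number of non-root nodes of $G_t$. The gadget with paths of length $\ell$ has $M(\ell-1)+K+\nu\ge K\ell$ non-root nodes. Also, $w_t$ is at most the number $tMK^{t-1}$ of edges of $G_t$. By induction,

$$tK^t\le w_t\le2tK^t.$$

For each $0\le t<D$, the graph $G_D$ contains $K^{D-1-t}$ *blocks of level $t$*. Such a block is a copy of $X$ with paths of length $\ell=K^t$, and each of its terminals carries a copy of $G_t$. The blocks partition the edges of $G_D$. We show that the edges of a block contribute

$$\ell\,\big[M\log\ell+(K+\mathrm{vc}(Y))\log(t+1)+O(M)\big] \tag{9}$$

to the cost, as a lower bound for every rooted spanning tree and as an upper bound for one such tree. Summing (9) over the blocks proves the proposition.

*Lower bound.* Let $T$ be a spanning tree with an arbitrary root. Blocks meet only at cut nodes, so $T$ restricts to a spanning tree of the block and of each attached copy of $G_t$.

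Consider the smallest subtree of $T$ that contains the terminals of the block. It is a union of whole paths, so it corresponds to a subtree of $X$. That subtree contains all $K$ terminals and a neighbor of each $z_{uv}$. These neighbors form a vertex cover of $Y$. So the subtree uses at least $K+\mathrm{vc}(Y)-1$ paths.

Each edge on these paths separates two terminals in $T$, each with its copy of $G_t$. Wherever the root is, the hook of the edge is at least $w_t+1\ge(t+1)\ell/2$. Each of these paths thus contributes at least $\ell\log\ell+\ell\log(t+1)-O(\ell)$.

Every other path of the block has at most one edge missing from $T$, since its inner nodes have degree two. Applying (8) to its one or two parts, it contributes at least $\log\big((\ell-1)!/4^\ell\big)=\ell\log\ell-O(\ell)$. Adding up the $M$ paths and using $\log(t+1)\le M$ gives the lower bound in (9).

*Upper bound.* Fix a minimum vertex cover of $Y$. For each edge $uv$, choose an endpoint $u$ in the cover. In every block, delete the last edge of the path from $z_{uv}$ to $v$. What remains is a spanning tree of $G_D$, which we root at the root of $G_D$.

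For a path $f$ of a block, including a shortened one, let $b_f$ be the number of paths of that block at or below $f$. At most $b_f$ terminals of the block lie below $f$. If there are none, the hooks on $f$ are at most $b_f\ell$. Otherwise they are at most $b_f(\ell+w_t)\le2(t+1)b_f\ell$. The second case occurs only for the $K$ paths whose lower end is a terminal and for the paths from $z_u$ to $u$ with $u$ in the cover. There are at most $K+\mathrm{vc}(Y)$ of these.

It remains to check that $\sum_f\log b_f=O(M)$. If $f$ does not lead down to a node of $B$, then $b_f\le7$. Let $s=\lceil\log_2\nu\rceil$. The tree $B$ has at most $2^i$ nodes at depth $i\le s$, each with at most $2^{s-i}$ leaves in its subtree. The path entering such a node has $b_f\le9\cdot2^{s-i}$. Finally, $\sum_{i\le s}2^i\log(9\cdot2^{s-i})=O(\nu)$. ∎

**Proof of Theorem 3.** We use the hardness of vertex cover in cubic graphs (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006), in the following form. There is an $\varepsilon>0$ such that, given a 3-regular graph $Y$ on $\nu$ vertices and a number $\theta$, it is NP-hard to distinguish $\mathrm{vc}(Y)\le\theta$ from $\mathrm{vc}(Y)\ge\theta+\varepsilon\nu$.

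Construct $G_D$, and put $\Delta=\frac{\varepsilon}{14}m\log D$. Between the two cases, the main term of Proposition 4 changes by at least

$$\varepsilon\nu K^{D-1}\log D!\ge\frac\varepsilon6\,m(\log D-1).$$

Hence there is a constant $D_0$ such that, for $D_0\le D\le\nu$, we can compute from $\nu$, $\theta$ and $D$ a number $y$ with the following property. In the first case $\Lambda^*(G_D)\le y$, and in the second case $\Lambda^*(G_D)\ge y+2\Delta$. We also take $D_0$ large enough that $m\log8\le\Delta/12$.

Suppose that an algorithm achieves accuracy $f$, where $mf(m)\le\Delta/4$.

- If it estimates $\log n(G_D)$, then (1) gives $\Lambda^*(G_D)$ within $\Delta/3$, with probability at least $2/3$.
- If it samples a trajectory $\tau$, then (2) shows that the nonnegative variable $\Lambda(T(\tau))-\Lambda^*(G_D)$ has mean at most $\Delta/3$. By Markov's inequality, the computable number $\Lambda(T(\tau))$ lies in $[\Lambda^*,\Lambda^*+\Delta]$ with probability at least $2/3$.

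Either way, we distinguish the two cases with bounded error, in time polynomial in $m$.

For the first claim, take $D=\lceil\log\nu\rceil$. Then $m=\nu^{O(\log\nu)}$, and $\log\log m\le3\log D$ for large $\nu$. The condition $mf(m)\le\Delta/4$ holds for $f(m)=c\log\log m$ with $c=\varepsilon/168$.

For the second claim, take a constant $D\ge D_0$ with $\varepsilon\log D\ge56f$. Then $m$ is polynomial in $\nu$. ∎

## C PROOFS FOR SECTION 5 (THE UNIFORM BACKWARD POLICY)

**Proof of Theorem 4, part 1.** Let $c_i$ be the number of leaves just before the $i$-th deletion, for $i=1,\dots,m$. The entropy of the uniform policy is $\mathbb E\sum_i\log c_i$. Define $t_i=\sum_{j\le i}1/c_j$, so that $1/m\le t_1\le t_m\le m$. For $i\ge2$,

$$\frac1{c_it_i}=\frac{t_i-t_{i-1}}{t_i}\le\log\frac{t_i}{t_{i-1}}.$$

Hence $\sum_i1/(c_it_i)\le1+2\log m$. The inequality of arithmetic and geometric means gives

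$$\sum_i\log c_i\ge m\log m-m\log(1+2\log m)-\sum_i\log t_i. \tag{10}$$

Root the tree so that its cost is $\Lambda^*$, and let $i(e)$ be the step that deletes the edge $e$. While $e$ is present, some leaf of the current tree lies below it. So each step $j\le i(e)$ deletes a node below $e$ with conditional probability at least $1/c_j$. There are only $h(e)$ such nodes, and hence $\mathbb E\,t_{i(e)}\le h(e)$. By Jensen's inequality,

$$\mathbb E\sum_i\log t_i=\sum_e\mathbb E\log t_{i(e)}\le\Lambda^*.$$

On the other hand, summing the hook length formula over the $m+1$ roots gives $n(G)\le(m+1)!\,e^{-\Lambda^*}\le m^me^{-\Lambda^*}$ for $m\ge3$. Comparing this with the expectation of (10) proves the claim. ∎

**Proof of Theorem 4, part 2.** Join $k$ paths, called legs, at a common center. Leg $i$ has $\lambda_i=\lfloor k/i\rfloor$ edges, so $m=k\log k+O(k)$. The trajectories that start at the center give

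$$\log n(G)\ge\log m!-\sum_i\log\lambda_i!. \tag{11}$$

While at least two legs remain, the uniform policy shortens a uniformly random nonempty leg. Afterwards the state is a path, and each step has entropy $\log2$. Give the legs independent Poisson clocks of rate one, and shorten a nonempty leg whenever its clock rings. The entropy of the policy is at most $m\log2$ plus the expected sum, over these $m$ deletions, of the logarithm of the number of nonempty legs just before the deletion.

The lifetime of leg $i$ has second moment $\lambda_i(\lambda_i+1)\le2k^2/i^2$. By Markov's inequality, the expected number of legs that are nonempty at time $t$ is at most

$$\sum_{i\ge1}\min\left(1,\frac{2k^2}{i^2t^2}\right)\le\frac{3k}t.$$

The $j$-th deletion on a given leg occurs at a $\mathrm{Gamma}(j,1)$ time $\Gamma$, which is independent of the other legs. We have $\mathbb E\Gamma=j\le k$ and $\mathbb E\log\Gamma\ge\log j-1$. By Jensen's inequality, this deletion contributes at most

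$$\mathbb E\log(1+3k/\Gamma)\le\log(4k)-\log j+1.$$

The entropy is therefore at most $m\log k-\sum_i\log\lambda_i!+O(m)$. By (11), the deficit is at least $\log(m/k)-O(1)=\log\log m-O(1)$. ∎

**Proof of Theorem 4, part 3.** Take $k$ disjoint hexagons, and let $u_iv_i$ be an edge of the $i$-th one. Add a node $u_{k+1}$ and the edges $v_iu_{i+1}$ for $i=1,\dots,k$. This graph is planar, has maximum degree three, and has $m=7k$ edges.

Consider the spanning tree rooted at $u_1$ that contains the path $u_1v_1u_2\cdots v_ku_{k+1}$, with the other four nodes of each hexagon hanging from $u_i$. Only the $2k$ edges of this path can have hooks larger than four. So $\Lambda^*\le2k\log m+O(m)$.

Now run the uniform backward policy. While a hexagon is intact, its six edges are equally likely to be deleted. The first one deleted is thus uniform, and it is the edge of that hexagon missing from $T(\tau)$. The path from $u_i$ to $v_i$ in $T(\tau)$ has five edges with probability $1/6$, and one edge otherwise. The length $\lambda$ of the path from $u_1$ to $u_{k+1}$ in $T(\tau)$ therefore has mean $k+5k/3=8k/3$.

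By (8) and $\lambda\log(m/\lambda)\le m$, we have $\Lambda(T(\tau))\ge\lambda\log m-O(m)$. Inequality (2) now gives

$$\delta\ge\frac{(8/3-2)\,k\log m}{7k}-O(1)=\frac2{21}\log m-O(1).\qquad∎$$
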